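# The Sample Complexity of Inverse Reinforcement Learning without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), one looks for a reward under which an expert's policy is optimal in a Markov Decision Process (MDP) with unknown transitions. This paper studies a learner that has no simulator, is given no reachability guarantee, and can only run episodes. Consider $n$ states, $k$ actions, horizon $H$, and any convex reward class in which the expert is $\beta$-separable. We show that
$$\tilde O\Big(\frac{nk}{\varepsilon}\Big(\frac{H^2}{\beta^2}+\frac{H^4}{\beta}\Big)\Big)$$
episodes suffice to find a reward that makes the expert's action uniquely optimal, except on a set of states that no policy reaches with probability above $\varepsilon$. A lower bound matches the first term, which determines the minimax rate up to logarithms for $\beta\le H^{-2}$. A second lower bound shows that passively observed trajectories cost a further factor of $n$.

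## 1 Introduction

Reinforcement learning (RL) computes an optimal policy from a reward. Inverse reinforcement learning [1] starts from the policy of an expert and asks for a reward that generates it. When the transitions must be learned, the basic question is how many trajectories this takes. Komanduru and Honorio posed the question for $\beta$-strictly separable problems. For a fixed discount factor they proved an upper bound of order $n^2\log(nk)/(\alpha\beta^2)$, assuming that every state is reached in one step with probability at least $\alpha$ [2]. They later proved a lower bound of order $n\log n$ [3].

Two other formulations have been studied closely since. The first estimates all rewards compatible with the expert [4, 5, 6, 7]. This costs a number of samples quadratic in the number of states, both with a simulator [5] and without one [7]. For state-only rewards and for rewards with a margin, the compatible set is not even Lipschitz in the transitions [5]. The second formulation asks only that values be matched, as in apprenticeship learning [8]. The bounds of [11, 12] for it, without a simulator, are also quadratic. Matching values does not ensure that the learned reward singles out the expert's actions.

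We return to the goal of [2, 3], a single reward that generates the expert's policy, and drop the reachability assumption. States that are almost unreachable can then not be learned, so we allow mistakes on a set that no policy reaches with probability above $\varepsilon$. For $\beta\le H^{-2}$ we find that the minimax number of episodes is
$$\tilde\Theta\Big(\frac{nkH^2}{\beta^2\varepsilon}\Big).$$
The upper bound holds for every convex reward class (Theorem 4.2). The lower bound already holds for the $\ell_1$-normalized state-only rewards of [2, 3] (Theorem 5.1). For larger $\beta$ the upper bound has a second term, and the exact power of $H$ remains open.

This rate is out of reach for a method that first records trajectories and then solves the estimated problem. For bounded state-only rewards, data from any fixed behavior policies require $\Omega(n^2kH^2/(\beta^2\varepsilon))$ episodes (Theorem 5.2). Choosing where to explore therefore saves a factor of $n$ in the worst case.

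The same algorithm solves the value-based formulations of [8, 9, 10] at the rate of forward RL, in both discounted and finite-horizon MDPs (Theorem 4.3). The closest work here concerns adversarial MDPs, where the regret was improved in [13] and brought to the minimax order in [14, 15]. Any regret bound of that order that is valid against an adaptive adversary gives the leading term of Theorem 4.3 for finite horizons, by the usual game argument. For our main problem, however, that route needs values accurate to $\beta\varepsilon$ and gives $1/\varepsilon^2$ in place of $1/\varepsilon$.

Our main tool is a *priced simulator*. Using ordinary episodes, it sells independent transitions at posted prices. Hard-to-reach transitions are expensive, but the prices along any policy are bounded in terms of what the buyer has paid. In a primal-dual analysis, the two quantities cancel.

Several ingredients come from earlier work:

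- sampling constraints on demand [16], and primal-dual methods for the Bellman linear program [17];
- exponential utility [18], and logarithmic regret for quadratic losses [19];
- log-barrier updates with a negative regret term [20];
- exploration by optimistic Q-learning [21], and policy optimization from a policy cover [22];
- exponential prices [23], and the use of independent data to decide how many samples to read [24].

Section 2 fixes notation, and Section 3 constructs the simulator. Section 4 analyzes a learner that buys from it and derives the upper bounds. Section 5 builds the ensemble for the lower bounds. Appendix A contains the remaining proofs.

## 2 Preliminaries and Notation

We consider an MDP without reward in which

- $S$ is a set of $n$ states, $A=\{a_1,\dots,a_k\}$ is a set of actions, and $N=nk$;
- each pair $x=(s,a)$ has an unknown next-state distribution $P(x)$ on $S\cup\{\bot\}$;
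- an episode starts in $s_1$ and ends on reaching $\bot$;
- $H$ is a known bound on the expected number of steps to reach $\bot$, from any state and under any policy.

Policies may be randomized and history dependent. Discounting by $\gamma$ is the case in which each step ends the episode with probability $1-\gamma$, so that $H=1/(1-\gamma)$. A finite-horizon MDP with $n_0$ states per stage is the case $n=Hn_0$. The learner's only access to $P$ is to run episodes. The notation $\tilde O$ hides logarithms of all parameters, including the failure probability $\delta$.

Functions of the state vanish at $\bot$, and $PV(x)=\mathbb E_{s'\sim P(x)}V(s')$. We write $q^\pi(x)$ for the expected number of visits to $x$ under $\pi$, so $\sum_xq^\pi(x)\le H$. For a reward $R$, the value and $Q$ functions of $\pi$ are $V_R^\pi$ and $Q_R^\pi$. The optimal ones are $V_R^*$ and $Q_R^*$. For any function $V$, telescoping gives
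$$V_R^\pi(s)-V(s)=\mathbb E_s^\pi\sum_h\big[R(s_h,a_h)+PV(s_h,a_h)-V(s_h)\big].\tag{2.1}$$

The learner is given a compact convex class $\mathcal R\subseteq[-1,1]^{S\times A}$ and a deterministic stationary expert policy $E$. After relabeling actions, $E\equiv a_1$.

**Definition 2.1 ($\beta$-Separability).** The problem is $\beta$-separable in $\mathcal R$ if some $R^*\in\mathcal R$ satisfies $Q^E_{R^*}(s,a)\le V^E_{R^*}(s)-\beta$ for all $s$ and all $a\ne a_1$.

For state-only rewards in a discounted MDP, $V^E_R(s)-Q^E_R(s,a)$ equals $\gamma(P_{a_1}(s)-P_a(s))(I-\gamma P_{a_1})^{-1}R$. Thus the $\beta$-strict separability of [2, 3] is $\gamma\beta$-separability in the unit $\ell_1$ ball of state-only rewards.

**Definition 2.2 (Error of a Reward).** A state $s$ is *wrong* for $R$ if $a_1$ is not the unique maximizer of $Q_R^*(s,\cdot)$. We set
$$\operatorname{err}(R)=\sup_\pi\mathbb P^\pi(\text{the episode visits a wrong state}).$$

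If $\operatorname{err}(R)\le\varepsilon$, the trajectory law of every optimal policy for $R$ is within total variation distance $\varepsilon$ of the expert's. If, in addition, each state can be reached with probability above $\varepsilon$ by some policy, then $E$ is the unique optimal policy for $R$.

We use two standard facts. Here $\mathbb E_t$ denotes expectation given the past.

**Lemma 2.1.** *Let $Z_t$ be adapted with $|Z_t|\le1$, and let $\zeta\in(0,1]$ and $\iota>0$. With probability at least $1-e^{-\iota}$, all partial sums satisfy*
$$\sum Z_t\le\sum\mathbb E_tZ_t+\zeta\sum\mathbb E_tZ_t^2+\iota/\zeta .$$
*In particular, if $Z_t\in[0,1]$, each of the following holds with that probability:*
$$\sum Z_t\le(1+\zeta)\sum\mathbb E_tZ_t+\frac\iota\zeta,\qquad(1-\zeta)\sum\mathbb E_tZ_t\le\sum Z_t+\frac\iota\zeta .$$

**Lemma 2.2.** *Let $H$ be an integer and $|R|\le1$. Let $L$ be the length and $X$ the total reward of an episode, from any state and under any policy. Then $\mathbb P(L>2Hj)\le2^{-j}$ for integers $j\ge1$. Moreover, for $0<\nu\le1/(2H)$,*
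$$\mathbb EX\le\nu^{-1}\log\mathbb Ee^{\nu X}\le\mathbb EX+2\nu H^2 .$$

In Sections 3 and 4 we enlarge $H$ to an integer that is at least $24$. This changes only constants.

## 3 Simulator Construction

The simulator runs for $T$ rounds and has an integer parameter $K\le T$ that controls the number of episodes. For a large absolute constant $C_0$, set
$$\iota=\lceil C_0\log(NHT/\delta)\rceil,\quad B=4H\iota,\quad\zeta=\frac1{12B},\quad M=\frac\iota{\zeta^2},\quad e_0=He^{-\iota}.$$
By Lemma 2.2, an episode exceeds $B$ steps with probability at most $e^{-\iota}$. Its expected number of steps beyond $B$ is at most $e_0$, and $KBe_0\le1$.

Each statement made *with high probability* below excludes polynomially many events of probability at most $e^{-\iota}$. We choose $C_0$ so that all of these together have probability at most $\delta$.

The simulator begins by computing an exploration policy.

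**Lemma 3.1.** *With $K$ episodes one can find a policy $\mu$ for which the following holds with high probability. Let $\mu(s)$ be the expected number of visits to $s$ during the first $B$ steps of $\mu$. There is a function $U:S\to[0,1]$ with $KU(s_1)\le6NM\iota$ such that, whenever $U(s)<1$, we have $\mu(s)>0$ and*
$$U(s)\ge(1-2\zeta)PU(s,a)+\frac{kM}{4K\mu(s)}\qquad\text{for all }a.$$

For each pair $x$, the simulator keeps a first-in first-out queue of next states, initially empty, and a counter $\ell(x)$, initially zero. It also keeps a stationary policy $\pi_t$, initially uniform. Define
$$\phi(\ell)=\min\{1,\,2^{-(\ell-3B\iota)/B}\}.$$

In round $t$ it posts the prices $p_t(x)=\phi(\ell(x))$. A pair is *open* if $p_t(x)<1$. The buyer may purchase one open pair $x$. It then receives the head of the queue of $x$, and $\ell(x)$ decreases by one. After this, with probability $K/T$, the simulator *restocks* by running six episodes.

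1. **Probe.** Draw $h$ uniformly from $\{1,\dots,B\}$ and follow $\mu$ to the $h$-th state $s$, if there is one. Take a uniformly random action $a$, and then follow $\pi_t$. Let $g_t(s,a)$ be $1/B$ times the sum of $p_t$ over the at most $B$ steps that begin with $(s,a)$.
2. **Count.** Run $\pi_t$ for at most $B$ steps, and increase $\ell(x)$ at each visit to $x$.
3. **Harvest.** Run $\pi_t$ four times, for at most $B$ steps each, and append every observed next state to the queue of its pair.

All entries of $g_t$ not set by a probe are zero. The policy is updated by
$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\,e^{\zeta g_t(s,a)}.$$

Counting is kept separate from harvesting so that the prices reveal nothing about the samples waiting in the queues.

Let $V_t$ and $Q_t$ be the value and $Q$ functions of $\pi_t$ for the reward $p_t$. A bar denotes the average over the $T$ rounds, so that $\bar Q=\bar p+P\bar V$.

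**Lemma 3.2.** *With high probability, every policy $\pi$ satisfies*
$$\langle q^\pi,\bar p\rangle\le\tfrac43\big(\bar V(s_1)+BU(s_1)+2Be_0\big).$$

*Proof.* Fix $(s,a)$ with $U(s)<1$, and write $g_t(s)=\sum_{a'}\pi_t(a'\mid s)g_t(s,a')$. Since $e^{\zeta g}\le1+(\zeta+\zeta^2)g$ on $[0,1]$, the usual bound for exponential weights gives
$$\sum_tg_t(s,a)\le(1+\zeta)\sum_tg_t(s)+\iota/\zeta .$$
Apply Lemma 2.1 to both sums and use $(1-\zeta)/(1+\zeta)^2\ge1-3\zeta$. This gives
$$(1-3\zeta)\sum_t\mathbb E_tg_t(s,a)\le\sum_t\mathbb E_tg_t(s)+3\iota/\zeta .$$
A round probes $(s,a')$ with probability $K\mu(s)/(TBk)$, whatever $a'$ is. Given such a probe, the mean of $Bg_t(s,a')$ lies in $[Q_t(s,a')-e_0,\,Q_t(s,a')]$. Hence
$$(1-3\zeta)\bar Q(s,a)\le\bar V(s)+e_0+\frac{3\iota B^2k}{\zeta K\mu(s)}=\bar V(s)+e_0+B\,\frac{kM}{4K\mu(s)} .$$

Put $F=\bar V+BU\ge0$. By Lemma 3.1, each state satisfies either $F(s)\ge B$ or
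$$F(s)\ge(1-3\zeta)\max_a\big[\bar p(s,a)+PF(s,a)\big]-e_0 .$$
Let $F_h\le h$ be the optimal $h$-step value for the reward $\bar p$. Induction on $h\le B$ gives $F\ge(1-3\zeta)^hF_h-he_0$. The lemma follows because $(1-3\zeta)^B\ge3/4$ and $\langle q^\pi,\bar p\rangle\le F_B(s_1)+e_0$. ∎

Let $\mathrm{Paid}$ be the sum of the prices of all purchases. In an *ideal run* there is no harvesting, and each purchase of $x$ returns a fresh draw from $P(x)$.

**Theorem 3.1.** *For any buyer, the actual run can be coupled with an ideal run so that the following holds with high probability. The buyer sees the same prices and samples in both runs, at most $13K+6\iota$ episodes are used, and*
$$K\langle q^\pi,\bar p\rangle\le6\,\mathrm{Paid}+\Gamma\quad\text{for every policy }\pi,\qquad\text{where }\Gamma=O(NH^3\iota^5).\tag{3.1}$$

*Proof.* Draw independent variables $\omega(x,i)\sim P(x)$ for $i\ge1$. In the actual run, the $i$-th harvest visit to $x$ moves to $\omega(x,i)$. In the ideal run, the $i$-th purchase of $x$ returns $\omega(x,i)$, and nothing else reads $\omega$. All other randomness is shared. Both runs have the correct law, and they agree until a purchase finds an empty queue.

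Consider the actual run up to that moment. Given the past, the counting episode and the four harvest episodes of a restock have the same law. Let $e(x)$ be the sum, over restocks so far, of the expected number of visits to $x$ in one such episode. Apply Lemma 2.1 to visit counts divided by $B$, with parameters $1$ and $1/2$. At all times,
$$\mathrm{counted}(x)\le2e(x)+B\iota,\qquad2e(x)\le\mathrm{harvested}(x)+2B\iota .$$
The queue of $x$ therefore holds at least $\ell(x)-3B\iota$ samples. This is positive when $x$ is open, so no purchase finds an empty queue. By Lemma 2.1 there are at most $2K+\iota$ restocks, which gives the episode count.

For (3.1), consider the potential $\sum_x\sum_{i=1}^{\ell(x)}\phi(i)$. It starts at zero and never exceeds $N(3B\iota+2B)\le5NB\iota$. A purchase lowers it by exactly the price paid. A counted visit to $x$ in round $t$ raises it by at least $p_t(x)/2$, because $\ell(x)$ grows by at most $B$ within the round.

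Let $c_t\in[0,B]$ be the sum of $p_t$ along the counting episode of round $t$, with $c_t=0$ if there is none. The potential shows that
$$\sum_tc_t\le2\,\mathrm{Paid}+10NB\iota .$$
Also $\sum_t\mathbb E_tc_t\ge K(\bar V(s_1)-e_0)$. Lemma 2.1 with parameter $1/2$ then gives
$$K\bar V(s_1)\le4\,\mathrm{Paid}+24NB\iota+Ke_0 .$$
Substitute this into Lemma 3.2, and use $KBU(s_1)\le6NBM\iota=O(NH^3\iota^5)$. ∎

If a queue is empty or the episode budget runs out, we stop with an arbitrary output. From here on we analyze the ideal run.

## 4 Analysis of the Learner and Sample Complexity of IRL

Both of our upper bounds come from solving a system of Bellman inequalities. Such a system has three parts.

- A compact convex set $\Theta\subseteq[-2H,2H]^D$, with $D\le3N$.
- A convex lower semicontinuous objective $G:\Theta\to\mathbb R$.
- A list of $J\le3N$ constraints. Constraint $j$ has a pair $x_j$ and a known residual $\Delta_j(\theta,s')=\langle z_j(s'),\theta\rangle+c_j$, where $\|z_j(s')\|_1\le3$ and $|\Delta_j|\le5H$ on $\Theta$.

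Fix $0<\nu\le1/(8H)$. With $s'\sim P(x_j)$, define the mean residual and its exponential version:
$$\Delta_j^0(\theta)=\mathbb E\,\Delta_j(\theta,s'),\qquad\Delta_j^\nu(\theta)=\nu^{-1}\,\mathbb E\big[e^{\nu\Delta_j(\theta,s')}-1\big].$$
A vector $w\in[0,\infty)^J$ is *reachable* if some policy $\pi$ satisfies $\sum_{j:x_j=x}w_j\le q^\pi(x)$ for every $x$.

Given an integer $m$, the learner runs the simulator with $T=mJH$ and $K=24m$. It uses the constants
$$\alpha=\nu/12,\qquad\kappa=2\iota,\qquad\lambda=\alpha/(6\kappa),\qquad b=5\lambda H .$$
These satisfy $\alpha|\Delta_j|\le1/12$, $\lambda|\Delta_j|\le b$ and $\kappa b\le1/16$.

Each constraint has an inverse sampling rate $W_j$, initially $1$, and a ceiling $\overline W_j$, initially $2$. Round $t$ proceeds as follows.

1. Let $\theta_t$ minimize $\frac t{JH}G(\theta)+\sum_{\tau<t}f_\tau(\theta)+\alpha\|\theta\|_2^2$ over $\Theta$.
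2. Draw $j$ uniformly. If $x_j$ is open, purchase a sample $s'$ of it with probability $1/W_j$. If nothing is purchased, set $f_t=0$ and skip the next two steps.
3. Set $f_t(\theta)=\Delta_j(\theta,s')+\alpha\Delta_j(\theta,s')^2$. With $\Delta=\Delta_j(\theta_t,s')$, set
$$Y_t=\lambda\Delta+4\kappa(\lambda\Delta)^2-b\,p_t(x_j).$$
4. Replace $W_j$ by $\max\{1,W_j(1-Y_t)\}$. If now $W_j>\overline W_j$, halve $W_j$ and double $\overline W_j$.

A constraint is thus sampled more often when its violation exceeds its price. The output is $\hat\theta=\frac1T\sum_t\theta_t$, together with weights $\hat w_j$ equal to $1/m$ times the number of purchases made for constraint $j$. The only substantial computation is the convex program in step 1.

The next lemma shows that the purchased samples account for the violation of a constraint over all rounds, including those in which it is not sampled.

**Lemma 4.1.** *Fix $j$, and let $I_t$ indicate a purchase for $j$ in round $t$. Let $y_t$ and $v_t$ be the first and second moments of $Y_t$ given the past and $I_t=1$, with $y_t=v_t=0$ if $x_j$ is not open. With high probability,*
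$$\max\Big\{0,\ \frac1J\sum_t(y_t-\kappa v_t)\Big\}\le\sum_tI_t(Y_t+Y_t^2)+5\iota .$$

**Lemma 4.2.** *For every $\theta\in\Theta$,*
$$mG(\hat\theta)+\sum_tf_t(\theta_t)\le mG(\theta)+\sum_tf_t(\theta)+2D\iota/\alpha .$$

**Theorem 4.1.** *The learner uses $O(m+\iota)$ episodes. With probability at least $1-\delta$, every $\theta\in\Theta$ and every reachable $w$ satisfy*
$$G(\hat\theta)+\sum_jw_j\Delta_j^0(\hat\theta)\le G(\theta)+\sum_j\hat w_j\Delta_j^\nu(\theta)+\eta,\qquad\eta=O\Big(\frac Nm\Big(\frac{\iota^2}\nu+H^4\iota^5\Big)\Big).$$

*Proof.* Consider a purchase at price $p$. We have $|Y_t|\le9b/4\le1/\kappa$ and $Y_t^2\le4(\lambda\Delta)^2+2b^2p$. Therefore
$$Y_t-\kappa Y_t^2\ge\lambda\Delta-2bp,\qquad Y_t+Y_t^2\le\lambda f_t(\theta_t)-bp/2 .$$
The first inequality gives
$$y_t-\kappa v_t\ge\lambda\Delta_j^0(\theta_t)-2b\,p_t(x_j)$$
when $x_j$ is open. This also holds when $x_j$ is not open, since then $p_t(x_j)=1$ and the right side is negative.

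Let $\pi$ witness that $w$ is reachable. Multiply Lemma 4.1 by $w_j/H\in[0,1]$. Its right side is nonnegative, so this factor can be dropped there. Summing over $j$ and using that $\Delta_j^0$ is affine, we get
$$m\lambda\sum_jw_j\Delta_j^0(\hat\theta)-2bm\langle q^\pi,\bar p\rangle\le\lambda\sum_tf_t(\theta_t)-\frac b2\,\mathrm{Paid}+5J\iota .$$
By (3.1), $2bm\langle q^\pi,\bar p\rangle\le\frac b2\mathrm{Paid}+\frac b{12}\Gamma$. The payments cancel, leaving
$$m\sum_jw_j\Delta_j^0(\hat\theta)\le\sum_tf_t(\theta_t)+5J\iota/\lambda+H\Gamma .\tag{4.1}$$

It remains to bound $\sum_tf_t(\theta)$ uniformly in $\theta$. Take a $1/T$-net of $\Theta$ in the maximum norm, with at most $e^{D\iota}$ points. At each net point apply Lemma 2.1 to $\alpha f_t(\theta)$, with parameter $1$ and with $2D\iota$ in place of $\iota$. Here the past includes the decision to purchase.

For a residual $u$ and $f=u+\alpha u^2$, we have
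$$f+\alpha f^2\le u+4\alpha u^2\le(e^{\nu u}-1)/\nu .$$
The last step uses $e^z\ge1+z+z^2/3$ for $z\ge-1$. Moving to the net changes each residual by at most $3/T$. Both $u+\alpha u^2$ and $u+4\alpha u^2$ are $2$-Lipschitz on $[-5H,5H]$. So with high probability, for all $\theta\in\Theta$,
$$\sum_tf_t(\theta)\le m\sum_j\hat w_j\Delta_j^\nu(\theta)+2D\iota/\alpha+12.\tag{4.2}$$
Combine (4.1), Lemma 4.2 and (4.2), use $1/\lambda=144\iota/\nu$, and divide by $m$. ∎

We now turn to the main result. It uses two value functions: an upper estimate of the optimal value and a lower estimate of the expert's value. The margin absorbs the bias of both. This lets $\nu$ depend on $\beta$ but not on $\varepsilon$, which is the source of the $1/\varepsilon$ rate.

**Theorem 4.2.** *Let the problem be $\beta$-separable in $\mathcal R$ for a given $\beta\in(0,H]$, and let $\varepsilon,\delta\in(0,1)$. There is an algorithm that runs*
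$$\tilde O\Big(\frac{nkH^2}{\beta^2\varepsilon}+\frac{nkH^4}{\beta\varepsilon}\Big)$$
*episodes and, with probability at least $1-\delta$, returns $\hat R\in\mathcal R$ with $\operatorname{err}(\hat R)\le\varepsilon$.*

*Proof.* Take $\theta=(R,V^+,V^-)$ with $R\in\mathcal R$ and $V^\pm\in[-2H,2H]^S$. Set $G=0$ and $\nu=\beta/(8H^2)$. We use three families of constraints.

| Family | Pair | Residual |
|---|---|---|
| upper | every $(s,a)$ | $R(s,a)+V^+(s')-V^+(s)$ |
| lower | every $(s,a_1)$ | $V^-(s)-R(s,a_1)-V^-(s')$ |
| margin | every $(s,a)$ with $a\ne a_1$ | $R(s,a)+V^+(s')-V^-(s)+\beta/2$ |

We first exhibit a point $\theta^*$ with $\Delta_j^\nu(\theta^*)\le0$ for all $j$. Take $R^*$ from Definition 2.1, let $X$ be the expert's total reward under $R^*$, and set
$$V^\pm(s)=\pm\nu^{-1}\log\mathbb E_s^E\,e^{\pm\nu X}.$$
Lemma 2.2, applied to $R^*$ and to $-R^*$, gives
$$V^E_{R^*}-\beta/4\le V^-\le V^E_{R^*}\le V^+\le V^E_{R^*}+\beta/4 .$$
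In particular $\theta^*\in\Theta$. Conditioning on the first transition shows that $\Delta_j^\nu(\theta^*)=0$ for the upper and lower constraints at $(s,a_1)$.

For $a\ne a_1$, apply Lemma 2.2 to the policy that plays $a$ once and then follows $E$:
$$\nu^{-1}\log\mathbb E\,e^{\nu(R^*(s,a)+V^+(s'))}\le Q^E_{R^*}(s,a)+\beta/4\le V^-(s)-\beta/2 .$$
This gives the margin constraint at $(s,a)$. It also gives the upper constraint there, because $V^-\le V^+$.

Write $\hat\theta=(\hat R,\hat V^+,\hat V^-)$. Theorem 4.1 with $\theta=\theta^*$ now yields
$$\sum_jw_j\Delta_j^0(\hat\theta)\le\eta\qquad\text{for every reachable }w.\tag{4.3}$$

Suppose that $s$ is wrong for $\hat R$. Then some $a_s\ne a_1$ has $Q^*_{\hat R}(s,a_s)\ge Q^*_{\hat R}(s,a_1)\ge V^E_{\hat R}(s)$. Adding and subtracting the estimates gives
$$\frac\beta2\le\Big[\hat R(s,a_s)+P\hat V^+(s,a_s)-\hat V^-(s)+\frac\beta2\Big]+P(V^*_{\hat R}-\hat V^+)(s,a_s)+(\hat V^--V^E_{\hat R})(s).\tag{4.4}$$
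The first term is a mean margin residual. By (2.1), the second is the expected sum of mean upper residuals along an optimal policy for $\hat R$, run after $(s,a_s)$. The third is the expected sum of mean lower residuals along $E$, run from $s$.

Fix any policy $\pi$, and let $\rho(s)$ be the probability that $s$ is the first wrong state it visits. Multiply (4.4) by $\rho(s)$ and sum over wrong states.

The first two terms together have the form $\sum_jw_j\Delta_j^0(\hat\theta)$ with $w$ reachable. A witness follows $\pi$ to the first wrong state $s$, plays $a_s$, and then plays optimally for $\hat R$. The third term has the same form, with a witness that switches to $E$ at $s$. Two applications of (4.3) give
$$\frac\beta2\sum_s\rho(s)\le2\eta .$$
Hence $\operatorname{err}(\hat R)\le4\eta/\beta$. Choosing $m$ so that $\eta\le\beta\varepsilon/4$ completes the proof. ∎

The expert's policy need not be known in full.

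**Corollary 4.1.** *In Theorem 4.2, suppose that $E$ is seen only through $m_E\ge13H(n+\log(1/\delta))/(\beta\varepsilon)$ independent demonstrated episodes. With the same number of its own episodes, the learner finds $\hat R\in\mathcal R$ with the following property, with probability at least $1-2\delta$. The trajectory law of every optimal policy for $\hat R$ is within total variation distance $2\varepsilon$ of the expert's.*

Without separability, Theorem 4.1 still solves the value-based formulations.

**Theorem 4.3.** *Let $\psi:\mathcal R\to\mathbb R$ be a known convex lower semicontinuous function, and let $\varepsilon\in(0,H]$. With $\tilde O(nkH^2/\varepsilon^2+nkH^4/\varepsilon)$ episodes one can find $\hat R\in\mathcal R$ and a stationary policy $\hat\pi$ such that, with probability at least $1-\delta$,*
$$V^*_{\hat R}(s_1)+\psi(\hat R)\le\min_{R\in\mathcal R}\big[V_R^{\hat\pi}(s_1)+\psi(R)\big]+\varepsilon .$$

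*Proof.* Take $\theta=(R,V)$ with the upper constraints only. Set $G(\theta)=V(s_1)+\psi(R)$ and $\nu=\varepsilon/(8H^2)$. Let $\hat\pi(a\mid s)\propto\hat w_{(s,a)}$, with an arbitrary choice where these weights vanish.

In Theorem 4.1, take $w=q^\pi$ for a policy $\pi$ that is optimal for $\hat R$. By (2.1), the left side equals $V^*_{\hat R}(s_1)+\psi(\hat R)$. On the right side take any $R\in\mathcal R$ and $V(s)=\nu^{-1}\log\mathbb E_s^{\hat\pi}e^{\nu X}$, where $X$ is the total reward under $R$. Then $\sum_a\hat\pi(a\mid s)\Delta^\nu_{(s,a)}(\theta)=0$ for every $s$. By Lemma 2.2, the right side is at most $V_R^{\hat\pi}(s_1)+\psi(R)+\varepsilon/4+\eta$. Choose $m$ so that $\eta\le\varepsilon/2$. ∎

With $\psi(R)=-\langle q^E,R\rangle$, the reward $\hat R$ minimizes the expert's suboptimality to within $\varepsilon$. Also, $\hat\pi$ loses at most $\varepsilon$ to the expert under every $R\in\mathcal R$. Replacing $q^E$ by an estimate with $\ell_1$ error $\varepsilon$ adds $2\varepsilon$ to both guarantees. For finite horizons the cost is $\tilde O(H^3n_0k/\varepsilon^2+H^5n_0k/\varepsilon)$ episodes, compared with $\tilde O(H^3n_0^2k/\varepsilon^2)$ in [12]. The first term is already necessary for forward RL [25], which is the case where $\mathcal R$ is a single point.

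Maximum margin planning [9] is obtained by shifting $\mathcal R$ by a loss. Maximum causal entropy IRL [10] is obtained by adding to $R$ a variable $u$ with $0\le u\le\log(4kH/\varepsilon)$ and $\sum_ae^{-u(s,a)}\le1$, and then rescaling. Indeed, for stationary $\pi$, the minimum of $\langle q^\pi,u\rangle$ over such $u$ is within $\varepsilon$ of the causal entropy of $\pi$.

## 5 Ensemble Construction and Lower Bounds

In this section the MDP is discounted, with $H=1/(1-\gamma)$. Rewards depend only on the state, and the learner may output any such reward. We assume
$$n\ge16,\quad k\ge3,\quad H\ge8,\quad\beta\le1/100,\quad2\varepsilon\le\gamma^{\log_2n}.\tag{5.1}$$
The last condition holds, for example, when $H\ge2\log_2n$ and $\varepsilon\le1/4$.

Choose $h$ with $n/8<2^h\le n/4$, and let $1\le d\le2^{h-2}$. The states are $s_1$, a good state $\mathsf g$, a bad state $\mathsf b$, and a complete binary tree of depth $h$. Half of the leaves are *test states*. Another $2d$ leaves are named $z_1^\pm,\dots,z_d^\pm$. The remaining leaves, and any extra states needed to make $n$, are *spare*.

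Given that the episode continues, the transitions outside the test states are as follows.

| State | Action $a_1$ | Other actions |
|---|---|---|
| $s_1$ | to $\mathsf g$ | to the root with probability $2\varepsilon/\gamma^{h+1}$, otherwise to $\mathsf b$ |
| inner node | to $\mathsf g$ | $a_2$ to the left child, the rest to the right child |
| $\mathsf g$ or $z_i^\pm$ | stay | to $\mathsf b$ |
| $\mathsf b$ | to $\mathsf g$ with probability $1/H$, otherwise stay | stay |
| spare | to $\mathsf g$ | to $\mathsf b$ |

A *test pair* is a test state together with an action other than $a_1$. There are at least $nk/24$ test pairs. Put $\xi=12\beta/H$, so that $32\xi\le1/2$. For a test pair $x$ and $\sigma\in\{-1,1\}^d$, the problem $\mathcal F_{x,\sigma}$ has the following transitions at the test states.

| | to $\mathsf g$ | to $\mathsf b$ | to $z_i^\pm$ |
|---|---|---|---|
| action $a_1$ | $\frac14+\xi$ | $\frac14-\xi$ | $\frac1{4d}$ |
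| test pairs other than $x$ | $\frac14$ | $\frac14$ | $\frac1{4d}$ |
| the pair $x$ | $\frac14+2\xi$ | $\frac14-2\xi$ | $\frac{1\mp32\xi\sigma_i}{4d}$ |

The reference problem $\mathcal F_0$ has no special pair.

**Lemma 5.1.** *Every $\mathcal F_{x,\sigma}$ is $\beta$-separable in the unit $\ell_\infty$ ball of state-only rewards. If $d=1$, it is $\beta$-separable in the unit $\ell_1$ ball.*

*Proof.* Let $R(\mathsf g)=1$ and $R(z_i^\pm)=\frac34\pm\frac{\sigma_i}8$, with $R=0$ elsewhere. The expert's values are
$$V(\mathsf g)=H,\qquad V(z_i^\pm)=HR(z_i^\pm),\qquad V(\mathsf b)=\frac{\gamma H}{1+\gamma}.$$
Every state other than $\mathsf g$ has value at most $H-1$. Put $\Lambda=V(\mathsf g)-V(\mathsf b)\in[H/2,H]$.

Outside the test states, $(P_{a_1}(s)-P_a(s))V\ge1/2$ for $a\ne a_1$. This difference equals $\xi\Lambda$ at an ordinary test pair and $\xi(2H-\Lambda)$ at $x$. It is therefore always at least $6\beta$. The claims follow because $\gamma\ge1/2$, and $\|R\|_1=5/2$ when $d=1$. ∎

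**Lemma 5.2.** *There is a map $R\mapsto u(R)\in[-1,1]^d$, not depending on $x$ or $\sigma$, such that $\operatorname{err}(R)\le\varepsilon$ in $\mathcal F_{x,\sigma}$ implies $\langle\sigma,u(R)\rangle>d/8$.*

*Proof.* Let $V=V_R^*$. No action leaves the set formed by $\mathsf g$, $\mathsf b$ and the $z_i^\pm$. On this set, $V$ therefore does not depend on $x$ or $\sigma$. If $V(\mathsf b)<V(z_i^\pm)<V(\mathsf g)$ for all $i$, set
$$u_i=\frac{V(z_i^+)-V(z_i^-)}{V(\mathsf g)-V(\mathsf b)} .$$
Otherwise set $u=0$.

Every node of the tree can be reached with probability at least $2\varepsilon$, so no node is wrong when $\operatorname{err}(R)\le\varepsilon$. Strict optimality of $a_1$ at $z_i^\pm$ and at its parent gives $V(\mathsf b)<V(z_i^\pm)<V(\mathsf g)$. Strict optimality of $a_1$ against $x$ gives $\frac{8\xi}d\langle\sigma,u\rangle-\xi>0$. ∎

The likelihood ratio between the row of $x$ and an ordinary test row lies within $32\xi$ of $1$. Bounding KL divergence by $\chi^2$ divergence shows that the rows have divergence at most $2048\xi^2$ in either direction. By the chain rule, the divergence between the learner's observations in $\mathcal F_0$ and in $\mathcal F_{x,\sigma}$ is at most $2048\xi^2$ times the expected number of visits to $x$ under the first argument.

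An episode visits a test state at most once, and does so with probability at most $2\varepsilon$. So if the learner runs at most $m$ episodes in $\mathcal F_0$, some test pair has at most $48\varepsilon m/(nk)$ expected visits. We fix $x$ to be such a pair.

We use Fano's inequality in the form
$$D(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2\qquad\text{for every event }\mathcal E.\tag{5.2}$$

**Theorem 5.1.** *Assume (5.1) and $\delta\le1/8$. Suppose that a learner runs at most $m$ adaptively chosen episodes. Suppose also that it achieves $\operatorname{err}(\hat R)\le\varepsilon$ with probability at least $1-\delta$ on every problem that is $\beta$-separable in the unit $\ell_1$ ball of state-only rewards. Then*
$$m=\Omega\Big(\frac{nkH^2}{\beta^2\varepsilon}\log\frac1\delta\Big).$$

*Proof.* Take $d=1$. For one of the two signs $\sigma$, the event $\{\sigma u(\hat R)\le0\}$ has probability at least $1/2$ in $\mathcal F_0$. By Lemmas 5.1 and 5.2, it has probability at most $\delta$ in $\mathcal F_{x,\sigma}$. Inequality (5.2) gives
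$$2048\xi^2\cdot\frac{48\varepsilon m}{nk}\ge\frac12\log\frac1{4\delta}.$$
Substituting $\xi=12\beta/H$ proves the claim. ∎

Call a learner *passive* if the policies that generate its episodes are fixed before any data are seen. Trajectories with uniformly random actions are one example.

**Theorem 5.2.** *Assume (5.1), and let $n$ exceed an absolute constant. Suppose that a passive learner uses $m$ episodes. Suppose also that it achieves $\operatorname{err}(\hat R)\le\varepsilon$ with probability at least $1/2$ on every problem that is $\beta$-separable in the unit $\ell_\infty$ ball of state-only rewards. Then*
$$m=\Omega\Big(\frac{n^2kH^2}{\beta^2\varepsilon}\Big).$$

*Proof.* Take $d=2^{h-2}>n/32$, and draw $\sigma$ uniformly. Let $\mathbb P$ be the joint law of $\sigma$ and a run in $\mathcal F_{x,\sigma}$. Let $\mathbb Q$ be the joint law of $\sigma$ and an independent run in $\mathcal F_0$. Put $\mathcal E=\{\langle\sigma,u(\hat R)\rangle>d/8\}$. Lemmas 5.1 and 5.2 give $\mathbb P(\mathcal E)\ge1/2$, and Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le e^{-d/128}$.

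All problems in the ensemble agree until an action is taken at a test state. Since the learner is passive, its expected number of visits to $x$ is the same in all of them. Inequality (5.2) gives
$$2048\xi^2\cdot\frac{48\varepsilon m}{nk}\ge\frac d{256}-\log2,$$
which proves the claim. ∎

Theorem 4.2 applies to both of these reward classes. Under (5.1) and $\beta\le H^{-2}$, the minimax number of episodes is therefore $\tilde\Theta(nkH^2/(\beta^2\varepsilon))$ for each of them. For the $\ell_\infty$ class, every passive learner needs $\tilde\Omega(n)$ times as many.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_t(\zeta Z_t-\zeta\mathbb E_tZ_t-\zeta^2\mathbb E_tZ_t^2)$ is a supermartingale. Ville's inequality gives the first claim. For the other two, apply it to $Z_t$ and to $-Z_t$, and use $Z_t^2\le Z_t$. ∎

### A.2 Proof of Lemma 2.2

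Markov's inequality gives $\mathbb P(L>2H)\le1/2$ from every state. Iterating gives the tail bound.

Next, $L^j\le j\sum_{h\le L}(L-h+1)^{j-1}$. Given the history up to the $h$-th state, $L-h+1$ is the length of an episode from that state under some policy. Induction on $j$ gives $\mathbb EL^j\le j!\,H^j$. Since $|X|\le L$,
$$\mathbb Ee^{\nu X}\le1+\nu\mathbb EX+\sum_{j\ge2}(\nu H)^j\le1+\nu\mathbb EX+2\nu^2H^2 .$$
Taking logarithms gives the upper bound. The lower bound is Jensen's inequality. ∎

### A.3 Proof of Lemma 3.1

*The algorithm.* Keep a table $U(s,a)$, initially $1$, and visit counts $c(s)$, initially $0$. Define
$$U(s)=\min\Big\{1,\ \max_aU(s,a)+\frac{kM}{c(s)}\Big\},$$
with $U(s)=1$ when $c(s)=0$. Run $K$ episodes of at most $B$ steps, always taking an action that maximizes $U(s,a)$.

At the $j$-th visit to $x=(s,a)$, with next state $s'$, record $u_j(x)=U(s')$. Let $\bar u_j(x)$ be the mean of $u_i(x)$ over the window $(1-\zeta)j<i\le j$, which has at least $\zeta j$ terms. Then increase $c(s)$ and set
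$$U(x)\leftarrow\min\{U(x),\ (1-\zeta)\bar u_j(x)+M/j\}.$$
All values of $U$ are nonincreasing in time.

The policy $\mu$ picks one of the $K$ episodes uniformly. It then runs this rule for one episode, on a copy of the memory held when the chosen episode began. The function in the lemma is the final $U$.

*The bound at $s_1$.* With high probability, every episode reaches $\bot$ within $B$ steps. Sum $U(s)-U(s')$ over all steps, evaluating both terms before that step's update. Within an episode the sum telescopes, apart from decreases of $U$, and these total at most $n$ over the whole run. The sum is therefore at least $KU(s_1)-n$, where $U(s_1)$ is the final value.

For an upper bound, note that the record $u_i(x)$ lies in at most $1+\zeta i/(1-\zeta)$ windows, each of size at least $\zeta i$. Its total coefficient in $\sum_j(1-\zeta)\bar u_j(x)$ is thus at most $1+1/(\zeta i)$. Harmonic sums up to $KB$ are at most $\iota$. Hence, summing over the visits to $x$,
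$$\sum\big[U(x)-U(s')\big]\le1+(M+1/\zeta)\iota .$$
Summing over the visits to a state $s$, we also have $\sum[U(s)-U(s,a)]\le1+kM\iota$. Altogether,
$$KU(s_1)\le2n+N+N(2M+1/\zeta)\iota\le6NM\iota .$$

*The inequality at the other states.* Apply Lemma 2.1 to the records of each pair, starting from each possible visit index. Since $U$ only decreases, the conditional mean of every record of $x$ is at least the final $PU(x)$. So with high probability every window satisfies
$$\bar u_j(x)\ge(1-\zeta)PU(x)-\frac{\iota}{\zeta^2j}=(1-\zeta)PU(x)-\frac Mj .$$
The final table therefore has $U(x)\ge(1-2\zeta)PU(x)$.

Suppose $U(s)<1$. Then $U(s)\ge(1-2\zeta)PU(s,a)+kM/c(s)$ for every $a$, and $c(s)>kM\ge2B\iota$. Lemma 2.1, applied to visits per episode divided by $B$, gives $c(s)\le2K\mu(s)+B\iota$. Hence $c(s)\le4K\mu(s)$, and the lemma follows. ∎

### A.4 Proof of Lemma 4.1

Drop the index $j$. Let $W_t$ be the value before round $t$, and let $\overline W$ be the final ceiling. Since $|Y_t|\le9b/4\le1/\kappa\le1/2$, every update leaves $W$ between $1$ and the current ceiling.

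The probability that a purchase is ever made while $W_t>Te^\iota$ is at most $e^{-\iota}$. A ceiling is doubled only after a purchase made with $W_t$ above two thirds of it. So with high probability $\overline W\le3Te^\iota\le e^{2\iota}$.

Let $A\ge0$ be the total amount added to $W$ by taking the maximum with $1$. The halving at a ceiling $c$ removes at least $c/2$, so all halvings together remove at least $\overline W/2-1$. Since $W$ starts at $1$ and ends at $1$ or more,
$$\sum_tI_tW_tY_t\le A-\overline W/2+1.\tag{A.1}$$

Raising a number $u<1$ to $1$ increases its logarithm by at least $1-u$. The halvings lower $\log W$ by $\log(\overline W/2)$ in total. Tracking $\log W$, and using $-\log(1-Y)\le Y+Y^2$ for $|Y|\le1/2$, we obtain
$$A\le\sum_tI_t(Y_t+Y_t^2)+2\log\overline W .\tag{A.2}$$

Finally, $\mathbb E_t[I_tW_tY_t]=y_t/J$ and $\mathbb E_t[(I_tW_tY_t)^2]=W_tv_t/J$. For each power of two $c\le e^{2\iota}$, apply Lemma 2.1 with parameter $1$ to
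$$Z_t=-\frac\kappa c\,I_tW_tY_t\,\mathbf 1\{W_t\le c\}.$$
At $c=\overline W$ the indicator is always $1$, and the result is
$$\frac1J\sum_t(y_t-\kappa v_t)\le\sum_tI_tW_tY_t+\frac{\overline W\iota}\kappa\le A+1 .$$
The last step uses (A.1) and $\kappa=2\iota$. Since $A+1\ge0$, inequality (A.2) completes the proof. ∎

### A.5 Proof of Lemma 4.2

Let $z_t$ be the gradient of the residual purchased in round $t$, or zero if there is none. Define
$$A_t=I+\sum_{\tau\le t}z_\tau z_\tau^\top,\qquad\Phi_t(\theta)=\frac t{JH}G(\theta)+\sum_{\tau\le t}f_\tau(\theta)+\alpha\|\theta\|_2^2 .$$
The function $\Phi_t-f_t$ is minimized at $\theta_t$, and it is the sum of a convex function and $\alpha\theta^\top A_{t-1}\theta$. The gradient of $f_t$ at $\theta_t$ is $cz_t$ for some $|c|\le2$. Thus, with $v=\theta-\theta_t$,
$$\Phi_t(\theta)\ge\Phi_t(\theta_t)+c\langle z_t,v\rangle+\alpha v^\top A_tv\ge\Phi_t(\theta_t)-z_t^\top A_t^{-1}z_t/\alpha .$$
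We also have $\Phi_t(\theta_t)\ge\min\Phi_{t-1}+G(\theta_t)/(JH)+f_t(\theta_t)$ and $\min\Phi_0\ge0$. Telescoping gives
$$\sum_t\Big[\frac{G(\theta_t)}{JH}+f_t(\theta_t)\Big]\le\Phi_T(\theta)+\frac1\alpha\sum_tz_t^\top A_t^{-1}z_t .$$
Since $z_t^\top A_t^{-1}z_t=1-\det A_{t-1}/\det A_t$, the last sum is at most $\log\det A_T\le D\log(1+9T)\le D\iota$. Moreover, $\alpha\|\theta\|_2^2\le4\alpha DH^2\le D/\alpha$. Jensen's inequality for $G$ finishes the proof. ∎

### A.6 Proof of Corollary 4.1

Let $S_0$ be the set of demonstrated states, and let $\varepsilon'$ be the probability that an expert episode visits $S\setminus S_0$. A union bound over the $2^n$ subsets of $S$ shows that, with probability at least $1-\delta$,
$$\varepsilon'\le\frac{n+\log(1/\delta)}{m_E}\le\frac{\beta\varepsilon}{13H}.$$

Impose the lower and margin constraints only on $S_0$, where the expert's action is known. The point $\theta^*$ still satisfies all constraints, so (4.3) holds.

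Repeat the last part of the proof of Theorem 4.2 with $\pi=E$, counting only wrong states in $S_0$. In the third term of (4.4), stop the telescoping at the first state outside $S_0$. Since $|\hat V^--V^E_{\hat R}|\le3H$, this adds at most $3H\varepsilon'$ to the sum weighted by $\rho$. The expert therefore visits a wrong state with probability at most
$$\frac{4\eta+6H\varepsilon'}\beta+\varepsilon'\le2\varepsilon .$$
Every optimal policy for $\hat R$ agrees with the expert until such a visit, which proves the claim. ∎
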